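# Exponential lower bounds for parameter-dependent adaptive cross approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter-dependent adaptive cross approximation (ACA) builds one index set for a finite family of $n\times n$ covariance matrices with an affine expansion of $s$ terms. We study how many indices it selects, in the worst case, before the trace error drops to $\gamma n\sigma$, where $\sigma$ is the largest $(r+1)$st eigenvalue in the family. For a single matrix and $\gamma=2$, the number is $\mathcal O(r\log r)$. For families, with $r\ge2$ and $\gamma\ge7$ fixed, we show that it is $e^{\Theta(s)}$. In our examples, which necessarily have exponentially many members and rows, one index would suffice, and ACA applied to any single member is optimal after $r$ steps. We also prove that $\mathcal O(rs\log(rs))$ indices always achieve $\gamma=\sqrt{8s}$. For fixed $r\ge2$, no budget polynomial in $s$ improves this factor by more than a constant. For $r\ge3$ and a suitable choice of the first pivot, which is a tie, the exponential examples can be generated by an isotropic kernel on the line. Random pivoting removes the exponential dependence on $s$, at the price of a logarithmic dependence on the accuracy.

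## 1. Introduction

Gaussian random fields with random kernel parameters are a common prior model in uncertainty quantification and machine learning. Every sample of such a field involves a new covariance matrix, and on fine grids it is too expensive to factor each of them from scratch. Kressner, Latz, Massei and Ullmann [14] proposed to choose the pivots once for all parameter values. Their *parameter-dependent adaptive cross approximation* applies to symmetric positive semidefinite (SPSD) matrices

$$
A(\theta)=\varphi_1(\theta)A_1+\dots+\varphi_s(\theta)A_s\in\mathbb R^{n\times n}\qquad(\theta\in\Theta_f),\tag{1}
$$

where $\Theta_f$ is finite. It repeatedly finds the parameter with the largest residual trace and pivots on the largest diagonal entry of that residual. The residual trace bounds the squared Wasserstein error [14, Lemma 2.2], so the output is certified. The cost is linear in $n$ as long as few indices are selected, but [14] contains no a priori bound on their number.

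For a single matrix, ACA is the pivoted Cholesky factorization [8]. After $r$ steps its trace error is at most $4^r(n-r)\sigma_{r+1}(A)$ [6], which is the a priori estimate quoted in [14]. Matrices of Kahan type show that the exponential factor is needed [9, 10]. Convergence rates without this factor follow from determinant estimates [4, 7, 17]. Greedy pivoting can be misled by outliers when it is compared with the best rank-$r$ *trace* error [3]. Against the more generous benchmark $n\sigma_{r+1}(A)$, however, it comes within a factor $2$ in $\mathcal O(r\log r)$ steps; see Remark 2.3. Later work on parameter-dependent matrices uses sketching [13], tensor trains [12] or adaptively updated CUR indices [16]. We know of no a priori analysis of the algorithm of [14].

Our main result is that this algorithm can need exponentially many steps in $s$, even against the generous benchmark. Fix a target rank $r$ and put

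$$
\sigma:=\max_{\theta\in\Theta_f}\sigma_{r+1}(A(\theta)).
$$

Let $K(r,s,\gamma)$ be the supremum of the number of selected indices over all $n$, all families (1), all ways of breaking ties, and all tolerances $\mathsf{tol}\ge\gamma n\sigma$. We prove the following bounds. The upper bounds hold for $r\ge1$ and the lower bounds for $r\ge2$.

| Factor $\gamma$ | Number of indices $K(r,s,\gamma)$ |
|---|---|
| $\gamma\ge\frac43\,s\,4^{rs}$ | exactly $rs$ |
| $\gamma<4^{(r-1)s-1}$ | more than $rs$ |
| $\gamma\ge\sqrt{8s}$ | less than $4rs\log_2(64rs)$ |
| $1\le\gamma\le\sqrt s/(80d)$, $d\in\mathbb N$ | more than $\frac{r-1}2(s/8)^{(d+1)/2}$ |
| $\gamma\ge7$ and $r$ fixed, $s\to\infty$ | $e^{\Theta(s)}$ |

Thus a loss of order $\sqrt s$ is reached in a nearly linear number of steps, and polynomially many further steps do not improve its order. We add three complementary results.

- We bound $K$ from both sides by the largest order of a low-rank matrix that is entrywise close to the identity. The two bounds differ by constants in the arguments, a factor $\gamma$, and logarithmic factors.
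- We generate the slow families from isotropic kernels with unit variance. This needs $r\ge3$ and a condition on the first pivot.
- We show that drawing the pivot at random, as in [3], gives an expected number of steps of order $rs^2$ times a logarithm of the accuracy, for every $\gamma\ge6$.

Section 2 contains the upper bounds and Section 3 the lower bounds. Isotropic kernels are treated in Section 4 and random pivots in Section 5. Section 6 lists the remaining gaps.

## 2. Error analysis

### 2.1. Cross approximation and the greedy algorithm

For an SPSD matrix $A$ and an index set $I$, the residual of the cross approximation is

$$
E_I(A):=A-A(:,I)A(I,I)^{+}A(I,:).
$$

In all our examples the pivot blocks that occur are invertible, as [14] assumes. We use the standard variational formula for the Schur complement,

$$
x^TE_I(A)x=\min\{y^TAy:\ y-x\text{ is supported on }I\}.
$$

It shows that $0\preceq E_I(A)\preceq A$, that $E_I$ is monotone in the Löwner order, and that $E_{I\cup J}=E_J\circ E_I$. It also gives

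$$
uu^T\preceq E_I(A)\preceq\Pi A\Pi^T\tag{2}
$$

whenever $uu^T\preceq A$, the vector $u$ vanishes on $I$, and the matrix $\Pi$ fixes all vectors that vanish on $I$. For the second inequality, take $y=\Pi^Tx$.

In exact arithmetic, [14, Algorithm 2] reads as follows.

> **Algorithm 1** (parameter-dependent ACA). Start with $I=\emptyset$ and repeat:
> 1. Find $\theta^*\in\Theta_f$ that maximizes $\operatorname{trace}E_I(A(\theta))$.
> 2. If this maximum is at most $\mathsf{tol}$, return $I$.
> 3. Add to $I$ the position of a largest diagonal entry of $E_I(A(\theta^*))$.

### 2.2. Reduction to a common subspace

We first compare Algorithm 1 with the best subspace for the whole family.

**Definition 2.1.** For an integer $R\ge1$, let $\omega_R$ be the smallest $\omega\ge0$ for which some subspace $V$ of dimension at most $R$ satisfies

$$
x^TA(\theta)x\le\omega\|x\|_2^2\qquad(x\perp V,\ \theta\in\Theta_f).
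$$

For real $R\ge1$ we write $h(R):=2R\log_2(32R)$.

The next lemma adapts the classical back-substitution bound [9] and the determinant argument of DeVore, Petrova and Wojtaszczyk [4]. Both still work when the pivot columns come from different matrices.

**Lemma 2.2.** *Algorithm 1 selects*

1. *at most $R$ indices if $\mathsf{tol}\ge\frac43 4^R\,n\omega_R$;*
2. *fewer than $2R$ indices if $\mathsf{tol}\ge8R\,n\omega_R$;*
3. *fewer than $h(R)$ indices if $\mathsf{tol}\ge2n\omega_R$.*

*Proof.* Suppose that at least $k>R$ indices are selected, and let $J=(i_1,\dots,i_k)$ list the first $k$ of them. Let $E_t$ be the residual used in step $t$, and let $p_t=E_t(i_t,i_t)$. Since $np_t\ge\operatorname{trace}E_t>\mathsf{tol}$, we have

$$
p:=\min_tp_t>\mathsf{tol}/n.
$$

The vectors $l_t=E_t(J,i_t)/p_t$ are the columns of a unit lower triangular matrix $L\in\mathbb R^{k\times k}$ with entries in $[-1,1]$. Moreover, $p_tl_tl_t^T\preceq E_t(J,J)$.

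Let $V$ attain $\omega_R$. Choose a space $X$ of dimension $k-R$ consisting of vectors supported on $J$ and orthogonal to $V$, and regard it as a subspace of $\mathbb R^k$. Every unit vector $x\in X$ satisfies

$$
(l_t^Tx)^2\le\omega_R/p\qquad(t=1,\dots,k).\tag{3}
$$

For the first claim, take $k=R+1$. Back substitution in (3) gives $|x_{k-j}|\le2^j(\omega_R/p)^{1/2}$ for $0\le j\le R$. Summing the squares yields $p\le\frac434^R\omega_R$, a contradiction.

For the other claims, write $LL^T$ in an orthonormal basis adapted to $X\oplus X^\perp$. By (3), the first diagonal block has trace at most $k\omega_R/p$. The second has trace at most $\|L\|_F^2\le k^2$. Fischer's inequality and the arithmetic–geometric mean inequality give

$$
1=\det(LL^T)\le\Big(\frac{k\,\omega_R}{(k-R)p}\Big)^{k-R}\Big(\frac{k^2}{R}\Big)^{R}.
$$

With $a=k/R$, this becomes

$$
p\le\frac a{a-1}(a^2R)^{1/(a-1)}\omega_R\le(ea^2R)^{1/(a-1)}\omega_R.
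$$

For $a=2$, the first inequality gives $p\le8R\omega_R$. If $k\ge h(R)$, then $a\ge10$ and $R\le2^{a/2-5}$. Since $ea^2\le2^{a/2+4}$ for $a\ge10$, we obtain $p\le2\omega_R$. In both cases this contradicts $p>\mathsf{tol}/n$. ∎

**Remark 2.3.** If the family has $m$ members, the sum of their dominant $r$-dimensional eigenspaces shows that $\omega_{rm}\le\sigma$. Hence fewer than $h(rm)$ steps reach the tolerance $2n\sigma$. For $m=1$ this is the bound $\mathcal O(r\log r)$ from the introduction. For fixed $r$, it also shows that exponentially many steps require exponentially many members.

### 2.3. Bounds in terms of the expansion length

One of our estimates involves a quantity studied by Alon [1].

**Definition 2.4.** For $\rho\in\mathbb N$ and $0<\eta<1$, let $M(\rho,\eta)$ be the largest order of a real square matrix of rank at most $\rho$ with unit diagonal and off-diagonal entries in $[-\eta,\eta]$.

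This number is finite and at least $\rho$. The second part of the next lemma combines rectangular maximum-volume selection [15] with the lifting to polynomials used by Barvinok [2].

**Lemma 2.5.** *Every family (1) has the following properties.*

1. *There are at most $s$ members whose sum $\widehat A$ satisfies $A(\theta)\preceq\widehat A$ for all $\theta$. In particular, $\omega_{rs}\le s\sigma$.*
2. *For $d\in\mathbb N$ and $D=\binom{s+d-1}{d}$, we have $\omega_{2rD}\le(2D)^{1/(2d)}\sigma$.*
3. *For $\gamma\ge7$, we have $\omega_R\le\gamma\sigma/2$ for some $R\le3r\gamma\log_2(4s)\,M(s,4/\gamma)$.*

*Proof.* We may assume that the family is not identically zero.

(1) Among the members, choose a basis of their span with maximal volume. By Cramer's rule, every member is a combination of this basis with coefficients in $[-1,1]$. It is therefore dominated by the sum $\widehat A$ of the basis. For the bound on $\omega_{rs}$, let $V$ be the sum of the dominant $r$-dimensional eigenspaces of the basis elements.

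(2) Let $\psi(\theta)\in\mathbb R^D$ list the monomials of degree $d$ in $\varphi_1(\theta),\dots,\varphi_s(\theta)$. We work in the span of these vectors, of dimension $D'\le D$. Choose $2D'-1$ parameters $\theta_j$, with repetitions allowed, that maximize the determinant of $G=\sum_j\psi(\theta_j)\psi(\theta_j)^T$.

Append any further vector $\psi=\psi(\theta)$ and sum the determinants obtained by deleting one of the $2D'$ vectors. The Cauchy–Binet formula and maximality give

$$
D'\det(G+\psi\psi^T)\le2D'\det G.
$$

Thus $\psi^TG^{-1}\psi\le1$, that is, $\psi\psi^T\preceq G$. For fixed $x$, the number $(x^TA(\theta)x)^d$ is a linear function of $\psi(\theta)$. Therefore

$$
(x^TA(\theta)x)^{2d}\le\sum_j(x^TA(\theta_j)x)^{2d}.
$$

If $x$ is a unit vector orthogonal to the dominant $r$-dimensional eigenspaces of all $A(\theta_j)$, the right-hand side is at most $2D\sigma^{2d}$.

(3) By the first part we may assume $\sigma>0$. Let $V_0$ be the space constructed there. For $t=1,2,\dots$, choose a parameter $\theta_t$ and a unit vector $x_t\perp V_{t-1}$ that maximize $\mu_t=x_t^TA(\theta_t)x_t$, and put $V_t=V_{t-1}+\mathbb Rx_t$. Continue as long as a value $\mu_t>\gamma\sigma/2$ is available. The $\mu_t$ are nonincreasing and at most $s\sigma$. They are therefore covered by $\lceil\log_2s\rceil$ intervals $(\mu,2\mu]$ with $\mu\ge\gamma\sigma/2$.

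Let $W$ be the set of steps belonging to one such interval. On the span of the orthonormal vectors $x_u$, $u\in W$, the compression of each member has norm at most $2\mu$. By interlacing, it has at most $r$ eigenvalues above $\sigma$. Hence there are orthogonal projectors $P_t$ of rank at most $r$ such that

$$
0\le N_{tu}:=\frac{x_u^TA(\theta_t)x_u}{\mu_t}\le\frac2\gamma+2\|P_tx_u\|_2^2\qquad(t,u\in W).
$$

The matrix $N$ has unit diagonal, and its rank is at most $s$ by (1). Since $\sum_u\|P_tx_u\|_2^2\le r$, each row has at most $r\gamma$ entries above $4/\gamma$.

Join $t\ne u$ by an edge if $N_{tu}$ or $N_{ut}$ exceeds $4/\gamma$. This graph has average degree at most $2r\gamma$. By Turán's theorem, it has an independent set of size at least $|W|/(3r\gamma)$. The corresponding principal submatrix shows that $|W|\le3r\gamma M(s,4/\gamma)$. Sum over the intervals and add $\dim V_0\le rs\le rM(s,4/\gamma)$ to obtain the claim. ∎

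**Theorem 2.6.** *Let $r,s\ge1$ and $K=K(r,s,\gamma)$.*

1. *For every $\gamma>0$ we have $K\ge rs$, with equality if $\gamma\ge\frac43s4^{rs}$.*
2. *If $\gamma\ge8rs^2$, then $K<2rs$.*
3. *If $\gamma\ge\sqrt{8s}$, then $K<4rs\log_2(64rs)$.*
4. *If $\gamma\ge7$, then*
$$
K<h\big(2rs\,\gamma^{80s/\gamma^2}\big)\qquad\text{and}\qquad K<h\big(3r\gamma\log_2(4s)\,M(s,4/\gamma)\big).
$$

*Proof.* For the lower bound, take $s$ coordinate projectors of rank $r$ with disjoint supports and add $\varepsilon\,\mathsf{Id}$ to each. If $\mathsf{tol}=\gamma n\varepsilon<1$, all $rs$ coordinates have to be selected.

The upper bounds in the first three claims and the last bound in the fourth follow directly from Lemmas 2.2 and 2.5, with $d=1$ for the third claim.

For the remaining bound we may assume $\gamma^2<8s$, by the third claim. Take $d=\lceil40s/\gamma^2\rceil$ in Lemma 2.5. As $\gamma\ge7$,

$$
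D^{1/d}\le e(1+s/d)\le e(1+\gamma^2/40)\le\gamma^2/8.
$$

This gives $2\omega_{2rD}\le\gamma\sigma$ and $D\le(\gamma^2/8)^{1+40s/\gamma^2}\le s\gamma^{80s/\gamma^2}$. The third part of Lemma 2.2 completes the proof. ∎

## 3. Families with slow convergence

### 3.1. Exponentially many steps

In the following construction, almost all of the trace can be placed in one rank-one block shared by all members. Each member also has $r-1$ isolated diagonal entries that are slightly larger than the entries of this block. A low-rank matrix close to the identity accommodates exponentially many such members within $s$ terms.

The difficulty is the choice of $\theta^*$. If the algorithm returns to a member whose large entries have all been removed, it finds the shared block and stops. We prevent this by prescribing the residual traces first and defining the diagonal entries as their differences.

**Theorem 3.1.** *Let $r\ge2$, $\gamma\ge1$ and $s\ge32\gamma$. There is an integer*

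$$
m\ge\tfrac12M\big(\lfloor s/2\rfloor,\tfrac1{28\gamma}\big)
$$

*with the following property. For $k=(r-1)m$ and every $n\ge2k$, there is a family (1) with $m$ members and $\sigma\le3$ such that, for $\mathsf{tol}=3\gamma n$:*

1. *Algorithm 1 selects $k+1$ indices, however ties are broken.*
2. *The index set $\{n\}$ meets the tolerance for all members.*
3. *ACA applied to any single member stops after $r$ steps with a best rank-$r$ approximation.*

*In particular, $K(r,s,\gamma)>\frac{r-1}2M\big(\lfloor s/2\rfloor,\frac1{28\gamma}\big)$.*

*Proof.* Put $w=\lfloor6\gamma\rfloor+1$, $\rho=\lfloor s/2\rfloor$ and $\eta=1/(28\gamma)$. Then

$$
6\gamma<w\le7\gamma,\qquad 2w+2\le\rho,\qquad 2\eta\le\frac1{2w}.
$$

Let $m$ be the largest multiple of $2w+1$ not exceeding $M(\rho,\eta)$. Since $M(\rho,\eta)\ge\rho$, we have $m\ge2w+1$ and $m\ge M(\rho,\eta)/2$. Let $N$ be an $m\times m$ matrix as in Definition 2.4, with both indices read modulo $m$. We take $\Theta_f=\mathbb Z/m\mathbb Z$.

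*Step 1: clearing a band.* Given $\theta$ and $t$, let $j\in\{-w,\dots,w\}$ be congruent to $t-\theta$ modulo $2w+1$. Set $Z_{\theta t}=N_{\theta,\theta+j}$ if $j\ne0$, and $Z_{\theta t}=0$ if $j=0$. The matrix $Z$ has at most $2w+1$ distinct columns. Hence $B=N-Z$ has rank at most $\rho+2w+1\le s-1$, and

$$
B_{\theta\theta}=1,\qquad B_{\theta,\theta+j}=0\quad(0<|j|\le w),\qquad|B_{\theta t}|\le\frac1{2w}\quad(t\not\equiv\theta).\tag{4}
$$

From now on, $\equiv$ denotes congruence modulo $m$.

*Step 2: the family.* Define

$$
T_\theta(t):=\sum_{j=1}^w(w+1-j)B_{\theta,t+j}.
$$

If $\theta\equiv t+j$ with $1\le j\le w$, then (4) gives $T_\theta(t)=w+1-j$. For all other $\theta$ it gives $|T_\theta(t)|\le(w+1)/4$. Therefore

$$
T_\theta(t)=w\ \text{ if }\theta\equiv t+1,\qquad|T_\theta(t)|\le w-1\ \text{ otherwise.}\tag{5}
$$

Next, put

$$
g_{\theta t}:=2+T_\theta(t-1)-T_\theta(t)=2+wB_{\theta t}-\sum_{j=1}^wB_{\theta,t+j}.
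$$

By (4), this equals $w+2$ if $\theta\equiv t$, and it equals $1$ if $\theta\equiv t+j$ with $1\le j\le w$. In all other cases it differs from $2$ by at most $1$. Thus

$$
g_{\theta t}=w+2\ \text{ if }\theta\equiv t,\qquad1\le g_{\theta t}\le3\ \text{ otherwise.}\tag{6}
$$

With $\mathbf 1\in\mathbb R^{n-k}$ the vector of ones, define

$$
A(\theta):=\operatorname{diag}(g_{\theta1},\dots,g_{\theta k})\oplus\beta_\theta\mathbf 1\mathbf 1^T,\qquad\beta_\theta:=w+1+\frac{T_\theta(0)}{n-k}.\tag{7}
$$

Since $n-k\ge m>2w$, we have $w+\frac12\le\beta_\theta\le w+\frac32$. The matrices (7) are SPSD. As functions of $\theta$, all their entries lie in the span of the constant function and the columns of $B$. Hence they have an expansion (1) with $s$ terms. By (6), exactly $r$ eigenvalues of $A(\theta)$ exceed $3$, namely $\beta_\theta(n-k)$ and $r-1$ copies of $w+2$. So $\sigma\le3$.

*Step 3: the run of the algorithm.* Exchanging two congruent indices in $\{1,\dots,k\}$ leaves every member unchanged. We show by induction that, up to such exchanges, $I=\{1,\dots,t\}$ after $t\le k$ steps.

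For this index set, the sum of the remaining $g_{\theta i}$ telescopes. Using $T_\theta(k)=T_\theta(0)$, we find

$$
\operatorname{trace}E_I(A(\theta))=2(k-t)+(w+1)(n-k)+T_\theta(t).
$$

The last block of (7) alone contributes more than $wn/2>\mathsf{tol}$, so the algorithm does not stop. If $t<k$, then (5) shows that the unique maximizer is $\theta^*\equiv t+1$. By (6) and $\beta_{\theta^*}<w+2$, the pivot is an unselected index in $\{1,\dots,k\}$ congruent to $t+1$. This completes the induction.

Step $k+1$ takes an index from the last block, after which all residuals vanish. This proves the first claim.

For the second claim, the same telescoping gives $\operatorname{trace}E_{\{n\}}(A(\theta))=2k\le\mathsf{tol}$. For the third, ACA applied to $A(\theta)$ takes the $r-1$ entries equal to $w+2$ and then an index from the last block. This removes exactly the $r$ largest eigenvalues, and the tolerance is met at the last of these steps. ∎

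Two standard constructions of nearly orthogonal vectors make the bound explicit.

**Corollary 3.2.** *Let $r\ge2$ and $\gamma\ge1$. Then*

$$
K(r,s,\gamma)\ge\frac{r-1}4\exp\Big(\frac{s}{10^4\gamma^2}\Big).
$$

*If $d\in\mathbb N$ and $\gamma\le\sqrt s/(80d)$, then also*

$$
K(r,s,\gamma)>\frac{r-1}2\Big(\frac s8\Big)^{(d+1)/2}.
$$

*In particular, $K(r,s,\gamma)=e^{\Theta(s)}$ as $s\to\infty$ for fixed $r\ge2$ and $\gamma\ge7$.*

*Proof.* If $s<32\gamma$, the first bound follows from $K\ge rs$ and the hypothesis of the second fails. Otherwise we apply Theorem 3.1 with $\rho=\lfloor s/2\rfloor\ge s/3$ and $\eta=1/(28\gamma)$.

Draw $\lfloor e^{\rho\eta^2/4}\rfloor$ independent uniform vectors from $\{\pm\rho^{-1/2}\}^\rho$. By Hoeffding's inequality, the inner product of two of them exceeds $\eta$ in modulus with probability at most $2e^{-\rho\eta^2/2}$. By the union bound, with positive probability this happens for no pair. The Gram matrix then shows that $M(\rho,\eta)\ge\frac12e^{\rho\eta^2/4}$, which gives the first bound.

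For the second bound we use the construction of Kautz and Singleton [11]. Let $q$ be the largest power of two with $q^2\le\rho$. Then $q>\sqrt{s/8}$, and hence $d/q\le\eta$. The graphs of the $q^{d+1}$ polynomials of degree at most $d$ over $\mathbb F_q$ are $q$-element subsets of $\mathbb F_q^2$, and any two share at most $d$ points. The Gram matrix of their normalized indicator vectors shows that $M(\rho,\eta)\ge q^{d+1}$.

The last assertion follows from the first bound and Theorem 2.6. ∎

**Remark 3.3.** A sharper error certificate would not shorten these runs. During the first $k$ steps, all approximate samples vanish on the last $n-k$ coordinates. The true squared Wasserstein error is therefore at least $w(n-k)>\mathsf{tol}$, both for each parameter and for every mixture over $\Theta_f$. For $n=2k$, the algorithm ends up selecting more than half of all indices.

### 3.2. The minimal number of steps

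The direct analogue of the classical $4^r$ estimate is a bound after exactly $rs$ steps. Separate runs of ACA lose at most $4^r$ on each member, so one might hope for a factor $4^r$ times a polynomial in $s$. The next theorem rules this out. The proof distributes the columns of one large Kahan-type matrix over $2s-1$ members.

**Theorem 3.4.** *Let $r\ge2$, $s\ge1$ and $0<\gamma<4^{(r-1)s-1}$. There is a positive definite family (1) for which the maximal trace error after $rs$ steps of Algorithm 1 exceeds $\gamma n\sigma$, however ties are broken.*

*Proof.* Put $\kappa=(r-1)s$ and $k=rs$. Fix $n>k$ and $\zeta\in(0,1)$. Let $e_i$ denote the unit vectors and $z$ the indicator vector of $\{k+1,\dots,n\}$. For $1\le t\le\kappa$, define

$$
u_t:=e_t-\zeta(e_{t+1}+\dots+e_\kappa+z).
$$

With $c_1=1$ and $c_t=\zeta(1+\zeta)^{t-2}$ for $t\ge2$, we have $c_1+\dots+c_t=(1+\zeta)^{t-1}$. Consequently,

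$$
\sum_{t=1}^\kappa c_tu_t=e_1-\beta z,\qquad\beta:=\zeta(1+\zeta)^{\kappa-1}.\tag{8}
$$

Call the last $s-1$ elements of $\{2,\dots,\kappa\}$ the links $\ell_1,\dots,\ell_{s-1}$. Split the other elements into sets $J_1,\dots,J_s$ of size $r-2$. Define

$$
v_1:=u_1,\qquad v_{j+1}:=v_j+\sum_{t\in J_j\cup\{\ell_j\}}c_tu_t\qquad(1\le j<s).
$$

Every $v_j$ has first entry $1$.

Let $H$ be large. All constants below, including those in $\mathcal O(\cdot)$, are independent of $H$. Put $\alpha_t=H^{\kappa+1-t}$ for $2\le t\le\kappa$. Put $\pi_1=H^{2\kappa+1}$ and $\pi_j=H^{2\kappa}$ for $j\ge2$. The family consists of the matrices

$$
P_j:=\pi_jv_jv_j^T+\sum_{t\in J_j}\alpha_tu_tu_t^T+n\,e_{\kappa+j}e_{\kappa+j}^T+\delta_{js}zz^T+H^{-1}\mathsf{Id}\qquad(1\le j\le s)
$$

and

$$
Q_j:=H^{-1}P_j+\alpha_{\ell_j}H^{-2\kappa}P_{j+1}\qquad(1\le j<s).
$$

They are positive definite and span a space of dimension at most $s$. Moreover,

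$$
Q_j=H^{-1}\pi_jv_jv_j^T+H^{-1}\sum_{t\in J_j}\alpha_tu_tu_t^T+\alpha_{\ell_j}v_{j+1}v_{j+1}^T+\mathcal O(H^{-1}),\tag{9}
$$

with an SPSD remainder.

*The value of $\sigma$.* Every member other than $P_s$ is within $\mathcal O(H^{-1})$ of a matrix of rank at most $r$. For $P_s$, let $x$ be a unit vector orthogonal to the $r$ vectors $v_s$, $e_{\kappa+s}$ and $u_t$, $t\in J_s$. The vector (8) equals $v_s+\sum_{t\in J_s}c_tu_t$, so $z^Tx=x_1/\beta$. Hence

$$
\sigma\le\beta^{-2}+\mathcal O(H^{-1}).
$$

*The first $\kappa$ steps.* We claim that step $t$ selects index $t$ when $H$ is large. For $t=1$, this holds because $P_1=H^{2\kappa+1}u_1u_1^T+\mathcal O(H^{2\kappa})$ and all other members are $\mathcal O(H^{2\kappa})$.

Let $2\le t\le\kappa$ and $I=\{1,\dots,t-1\}$. Restricted to $I$, the vectors $v_j,u_2,\dots,u_{t-1}$ form a unit triangular matrix. So there is a projector $\Pi_j$, independent of $H$, that annihilates them and fixes all vectors vanishing on $I$.

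We have $\Pi_jv_{j+1}=0$ if $\ell_j<t$, and $\Pi_jv_{j+1}=c_tu_t$ if $\ell_j=t$. If $\ell_j>t$, then $\alpha_{\ell_j}\le\alpha_t/H$. Apply (2) with $\Pi_j$ to $P_j$ and to (9). As $\alpha_t\ge H$, every member $A$ satisfies

$$
E_I(A)\preceq C\alpha_t\,(u_tu_t^T+H^{-1}\mathsf{Id}).\tag{10}
$$

Conversely, some member dominates $c\,\alpha_tu_tu_t^T$ with a constant $c>0$. If $t\in J_j$, this member is $P_j$. If $t=\ell_j$, it is $Q_j$, because $u_t$ lies in the span of the vectors displayed in (9) and each of them has weight at least $\alpha_t$.

By (2), the selected residual therefore has trace at least $c\,\alpha_t$. After division by $\alpha_t$, all its limit points as $H\to\infty$ are positive multiples of $u_tu_t^T$, by (10). The unique largest diagonal entry of $u_tu_t^T$ is at position $t$. This proves the claim.

*The next $s$ steps.* Suppose that $\{1,\dots,\kappa\}\subseteq I\subseteq\{1,\dots,k\}$. Use (2) with the projectors $\Pi_j$ for $t=\kappa+1$, followed by setting the other coordinates in $I$ to zero. This gives $E_I(Q_j)=\mathcal O(H^{-1})$ and

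$$
E_I(P_j)=\mathbf 1[\kappa+j\notin I]\,n\,e_{\kappa+j}e_{\kappa+j}^T+\delta_{js}zz^T+\mathcal O(H^{-1}).
$$

Since $n>\operatorname{trace}(zz^T)=n-k$, the algorithm next selects $\kappa+1,\dots,k$ in some order.

After $k$ steps we still have $E_I(P_s)\succeq zz^T$. The ratio of the error to $n\sigma$ is thus at least

$$
\frac{1-k/n}{\beta^{-2}+\mathcal O(H^{-1})}.
$$

Choose $\zeta$ close to $1$, then $n$ large, then $H$ large. Since $\beta^2\to4^{\kappa-1}$ as $\zeta\to1$, the ratio exceeds $\gamma$. ∎

## 4. Isotropic covariance kernels

The matrices considered in the experiments of [14] come from isotropic kernels and have constant diagonal, unlike (7). Isotropy alone does not prevent slow convergence. For such matrices the first pivot is always a tie among all points, and the statement below depends on how it is broken.

**Corollary 4.1.** *Let $r,s,\gamma,k$ be as in Theorem 3.1. There are $6k$ points on the real line and a parameterized isotropic covariance kernel, with unit variance and an exact separable expansion of $s$ terms, whose covariance matrices $\mathbf C(\theta)$ have the following properties for some*

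$$
\mathsf{tol}\ge\gamma\cdot6k\cdot\max_\theta\sigma_{r+2}(\mathbf C(\theta)).
$$

*Two indices meet the tolerance for all $\theta$. Algorithm 1 selects more than $k$ indices whenever its first pivot is among the first $2k$ points.*

The last condition holds if ties go to the smallest index. It holds with probability $1/3$ if they are broken uniformly at random.

*Proof.* Take the family (7) with $n=4k$ and write $g_{\theta,k+1}:=\beta_\theta$. Let $p_1,\dots,p_{k+1}$ be distinct primes with product $P$. We choose distinct integer points in $k+2$ classes, listed in this order:

- class $0$ consists of $2k$ multiples of $P$;
- class $t$, for $1\le t\le k$, consists of the point $P/p_t$;
- class $k+1$ consists of $3k$ integers congruent to $P/p_{k+1}$ modulo $P$.

The Fejér kernel $F_p(x)=\big|p^{-1}\sum_{a=0}^{p-1}e^{2\pi \mathrm iax/p}\big|^2$ is even and positive semidefinite. At an integer $x$, it equals $1$ if $p\mid x$ and $0$ otherwise. For small $\varepsilon>0$, the function

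$$
c(x,y;\theta):=1-\varepsilon\sum_{t=1}^{k+1}g_{\theta t}\big(1-F_{p_t}(x-y)\big)
$$

is a convex combination of $1$ and the kernels $F_{p_t}(x-y)$. It is therefore an isotropic covariance kernel with unit variance. Its coefficients lie in the span of the constant function and the columns of $B$, so it separates into $s$ terms.

For two of our points, $F_{p_t}(x-y)$ is $0$ if exactly one of them is in class $t$, and $1$ otherwise. Let $z_t$ be the indicator vector of class $t$, and put

$$
g=\sum_{t=1}^{k+1}g_{\theta t}z_t,\qquad\widetilde A(\theta)=\sum_{t=1}^{k+1}g_{\theta t}z_tz_t^T=0\oplus A(\theta).
$$

Then

$$
\mathbf C(\theta)=(\mathbf 1-\varepsilon g)(\mathbf 1-\varepsilon g)^T+2\varepsilon\Big(\widetilde A(\theta)-\frac\varepsilon2gg^T\Big).\tag{11}
$$

Hence $\sigma_{r+2}(\mathbf C(\theta))\le6\varepsilon$, and we take $\mathsf{tol}=36\gamma k\varepsilon$.

A pivot from class $0$ removes exactly the first term of (11). A second pivot from class $k+1$ would leave a trace of at most $4k\varepsilon\le\mathsf{tol}$, so two indices suffice.

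After a first pivot in class $0$, the algorithm in effect runs on $\widetilde A(\theta)-\frac\varepsilon2gg^T$. This family is still invariant under the exchanges used in the proof of Theorem 3.1. Apart from those exchanges, all decisions in the first $k$ steps of that proof are strict, and the pivot blocks are invertible by (6). By continuity, the same $k$ decisions are made for small $\varepsilon$. Throughout these steps, the trace error is at least $2\varepsilon\big(3k(w+\frac12)-\mathcal O(\varepsilon)\big)$. This exceeds $\mathsf{tol}$ because $w>6\gamma$. ∎

## 5. Random pivoting

The exponential behavior disappears if step 3 of Algorithm 1 draws the new index with probability proportional to the diagonal of $E_I(A(\theta^*))$. This does not change the order of the cost per step. For a single matrix it is the randomly pivoted Cholesky method, analyzed in [3, 5].

**Theorem 5.1.** *Consider a family (1) with $\operatorname{trace}A(\theta)\le T$ and $\sum_{j>r}\sigma_j(A(\theta))\le\tau$ for all $\theta$, where $\tau>0$. If $\mathsf{tol}=\gamma\tau$ with $\gamma\ge6$, the expected number of indices selected by the randomized algorithm is at most*

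$$
\Big(2+\frac{16s}\gamma\Big)\,rs\,\Big(1+\ln\Big(1+\frac T\tau\Big)\Big).
$$

If $\sigma>0$, one may take $\tau=n\sigma$, which is the benchmark of the previous sections.

*Proof.* Let $\widehat A$ be the matrix from Lemma 2.5. Its trace is at most $sT$, and its eigenvalues beyond the first $rs$ sum to at most $s\tau$. Put $\lambda=\tau/r$ and

$$
\Phi(I):=\ln\det\big(\mathsf{Id}+E_I(\widehat A)/\lambda\big)\ge0.
$$

Apply concavity of the logarithm to the first $rs$ eigenvalues and $\ln(1+x)\le x$ to the others. This gives $\Phi(\emptyset)\le rs\ln(1+T/\tau)+rs$. There are at most $n$ steps, so it suffices to show that each step decreases $\Phi$ by at least $(2+16s/\gamma)^{-1}$ in conditional expectation.

Let $S=E_I(\widehat A)$ and $E=E_I(A(\theta^*))\preceq S$, with $\Delta:=\operatorname{trace}E>\gamma\tau$. Split $S=S_1+S_0$, where

$$
S_1=S^2(S+\lambda\mathsf{Id})^{-1},\qquad S_0=\lambda S(S+\lambda\mathsf{Id})^{-1}.
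$$

Then $\|S_0\|_2\le\lambda$ and $\operatorname{trace}S_0\le rs\lambda+s\tau=2s\tau$. Write $a_i,q_i,b_i$ for the diagonal entries of $E,S_1,S_0$. By the matrix determinant lemma, pivot $i$ decreases $\Phi$ by

$$
-\ln\Big(1-\frac{q_i}{q_i+b_i}\Big)\ge\frac{q_i}{q_i+b_i}.
$$

Let $FF^T$, with $F\in\mathbb R^{n\times r}$, be a truncated spectral decomposition of $E$. The SPSD matrix $E-FF^T$ has trace at most $\tau$. Since $FF^T\preceq S_1+S_0$, we can write $F=S_1^{1/2}Z_1+S_0^{1/2}Z_0$ with $\|Z_0\|_2,\|Z_1\|_2\le1$. Row $i$ of the first summand has squared norm at most $q_i$. The second summand has squared Frobenius norm at most $r\lambda=\tau$.

It follows that $a_i\le2q_i+y_i$ for some $y_i\ge0$ with $\sum_iy_i\le3\tau$. The numbers $m_i=\min(a_i,2q_i)$ therefore satisfy $\sum_im_i\ge\Delta-3\tau\ge\Delta/2$. By the Cauchy–Schwarz inequality, the expected decrease is at least

$$
\frac1\Delta\sum_{i:\,m_i>0}\frac{m_i^2}{m_i+2b_i}\ \ge\ \frac1\Delta\cdot\frac{(\Delta/2)^2}{\Delta/2+4s\tau}\ \ge\ \frac1{2+16s/\gamma}.\qquad∎
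$$

## 6. Conclusions

For every fixed target rank $r\ge2$, parameter-dependent ACA loses a factor of order $\sqrt s$ against the benchmark $n\sigma$ in the worst case, for any polynomial budget above $4rs\log_2(64rs)$. Reducing the loss to a constant can take exponentially many steps. The cause is the greedy selection rule: one index suffices in our examples, and random pivoting always avoids the exponential dependence on $s$.

Some gaps remain. For fixed $r$ and large $s$, the explicit bounds on $\log K$ are of order $s/\gamma^2$ and $s\log\gamma/\gamma^2$. The same logarithm separates the random construction from Alon's upper bound [1] for $M(s,1/\gamma)$, and Theorems 2.6 and 3.1 reduce our gap to that one. After exactly $rs$ steps, we have located the worst-case factor only between $4^{(r-1)s-1}$ and $\frac43s4^{rs}$. The constructions of Section 3 do not cover $r=1$.

Our constants are not optimized, and the kernels and points of Section 4 are designed for the proof. The results therefore do not conflict with the good behavior reported in [14] for Gaussian and Matérn kernels on regular grids. They show that an explanation of that behavior has to use more than affine separability, eigenvalue decay and isotropy.
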